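\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\CPI}{\mathsf{C}_{\mathrm{PI}}}
\newcommand{\CLSI}{\mathsf{C}_{\mathrm{LSI}}}
\newcommand{\Var}{\operatorname{Var}}
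\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}

\title{Optimization, Isoperimetry, and Sampling:\\ The Exact Temperature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the range of low temperatures on which optimizability of a function
$F:\R^d\to\R$ yields a Log-Sobolev Inequality (LSI) for $\mu_\beta\propto e^{-\beta F}$.
Suppose $F$ has a unique minimizer and a bounded Hessian that is Lipschitz in Frobenius norm.
For $\beta\gg\log^2 d$, we prove that the worst normalized Log-Sobolev rate of $\mu_b$ over
$b\ge\beta$ equals, up to $o(1)$, the worst Polyak-\L ojasiewicz (P\L) constant of the thermally
averaged landscape $w\mapsto\E_{Y\sim\mu_b}F(w+Y)$. For $\beta\gg d^{1/3}$, the average may be
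taken over an explicit Gaussian. Thus, as the temperature rises, a dimension-free LSI persists for
as long as Gradient Flow can optimize the averaged landscape, and no longer.

As a consequence, every such P\L{} function satisfies an LSI with asymptotically sharp constant
once $\beta\gg\sqrt d$. Earlier results required $\beta$ at least linear in $d$. The order
$\sqrt d$ is optimal: for $\beta\le c\sqrt d$, every sampling algorithm needs
$e^{\Omega(\sqrt d)}$ queries on some function in this class. Structured losses go below this
threshold. For even sums of ridge functions, a dimension-free $\beta$ suffices. For posteriors of
non-convex generalized linear models with $n\asymp d$ samples, a polylogarithmic signal-to-noise
ratio suffices.
\end{abstract}

\tableofcontents

\section{Introduction}

Many distributions in Bayesian inference and statistical physics are Gibbs measures
$\mu_\beta\propto e^{-\beta F}$ on $\R^d$ with a non-convex energy $F$. A standard way to sample
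from them is to discretize the \emph{Langevin Diffusion}
\begin{equation}\label{eq:langevin}
\mathrm{d}w(t)=-\beta\nabla F(w(t))\dd t+\sqrt2\dd B(t),
\end{equation}
which gives Langevin Monte Carlo (LMC). For smooth $F$, LMC is efficient from a cold start when
$\mu_\beta$ satisfies a Poincar\'e Inequality (PI) or a Log-Sobolev Inequality (LSI) with a good
constant \citep{VW19}. The difficulty is to verify such an inequality when $F$ is not convex.

\citet{CS24} proposed to obtain it from optimization. They conjectured that $\mu_\beta$ satisfies
a PI for appropriate $\beta$ whenever gradient methods optimize $F$ from every initialization.
They proved this for $\beta\ge\Omega(d)$, assuming a PI near the minimizers, and remarked that the
exact temperature threshold is likely very hard to locate. \citet{ChS24} showed that as
$\beta\to\infty$ with $d$ fixed, the normalized Log-Sobolev rate converges to the
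Polyak-\L ojasiewicz (P\L) constant of $F$, which is the exponential rate of Gradient Flow (GF).

Both arguments reduce the problem to a neighborhood of the minimizer. If $F$ is only known to be
convex on a ball of constant radius, this forces $\beta\gtrsim d$, because a typical sample lies
at distance of order $\sqrt{d/\beta}$ from the minimizer. We study what happens at higher
temperatures, where this ball carries almost no mass.

\textbf{Convention.} We translate $F$ so that its minimizer is $0$ and $F(0)=0$. In the
introduction, asymptotic notation treats the regularity constants of $F$ as fixed. The theorems
display them.

\subsection{Overview of Results}

\paragraph{The Exact Threshold:} Our starting point is the following.
\begin{question}\label{q:exact}
Start at zero temperature and heat $\mu_\beta$. When does it lose its dimension-free LSI? Is this
temperature determined by an optimization problem on $\R^d$?
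\end{question}
We answer Question~\ref{q:exact} for functions whose Hessian is bounded and Lipschitz in Frobenius
norm. This class is rotation invariant and imposes no sparsity or mean-field structure. The
function that must be optimizable is the \emph{thermal average}
$\bar F_b(w)=\E_{Y\sim\mu_b}F(w+Y)$. Writing $\lambda(\cdot)$ for the P\L{} constant,
Theorem~\ref{thm:exact} shows that
\begin{equation}\label{eq:informal}
\inf_{b\ge\beta}\frac1{b\,\CLSI(\mu_b)}=\inf_{b\ge\beta}\lambda(\bar F_b)+o(1)
\qquad\text{for }\beta\gg\log^2d .
\end{equation}
For $\beta\gg d^{1/3}$, the same holds with $Y\sim\cN(0,(b\nabla^2F(0))^{-1})$. In that form, the
right side of \eqref{eq:informal} makes no reference to the Gibbs measure.

\paragraph{The Worst-Case Threshold:} Often one only knows that $F$ itself is optimizable.
\begin{question}
For which $\beta$ does exponential convergence of GF on $F$ guarantee efficient sampling from
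$\mu_\beta$?
\end{question}
Theorems~\ref{thm:sqrt} and~\ref{thm:lower} give matching answers:
\begin{align*}
\beta\ge C\sqrt d&\implies \CLSI(\mu_\beta)=O(1/\beta)\text{ for every P\L{} function in the class},\\
\beta\le c\sqrt d&\implies \text{every sampler needs $e^{\Omega(\sqrt d)}$ queries on some P\L{} function in the class}.
\end{align*}
No local PI is assumed. More generally, let the Hessian be $\rho$-Lipschitz in operator norm and
$\tau$-Lipschitz in Frobenius norm. The threshold is then $\rho\tau\sqrt d$, up to a logarithm in
a narrow range of $\tau/\rho$. The scaling $\beta\asymp d$ is the extreme case $\tau=\rho\sqrt d$.

\paragraph{Applications and Significance:} The criterion gives much more than the worst case when
the thermal average can be controlled directly. For even sums of ridge functions with an arbitrary
design, it removes all dependence of the temperature on $d$ (Corollary~\ref{cor:even}). For
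non-convex generalized linear models (GLMs) in the proportional regime, a motivating example of
\citet{CS24}, it gives an LSI of optimal order for the full posterior at every sampling ratio
$n/d>1$ and polylogarithmic signal-to-noise ratio (Corollary~\ref{cor:glm}).

\paragraph{Technical Approach:} We study the measure that violates a proposed LSI by the largest
amount. This measure itself satisfies the proposed LSI. We use the resulting concentration to show
that it is nearly a translate of $\mu_\beta$. On translates, the LSI is nearly the P\L{} inequality
for $\bar F_\beta$. The argument needs a rough LSI for $\mu_\beta$ as input, and we obtain it by
continuity from zero temperature.

\subsection{Related Works}
\begin{itemize}
\item The closest works are \citet{CS24} and \citet{ChS24}; see also \citet{GHS24}. For a smooth
P\L{} function with Lipschitz Hessian, the non-asymptotic bounds of the first two need $\beta$ at
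least linear in $d$. Theorem~\ref{thm:sqrt} shows that both limits found by \citet{ChS24} are
already accurate for $\beta\gg\sqrt d$. On the other hand, \citet{CS24} allow sublinear rates for
GF, several minimizers and unbounded Hessians. We do not treat these cases.

\item For mean-field particle systems, uniform LSIs have been tied to P\L{} inequalities for a free
energy by \citet{BBD25} and \citet{Mon26}. \citet{DGR26} identify the limiting constant on the
torus. These works use the mean-field form of the energy, which we do not assume. Low-temperature
estimates for certain non-convex lattice systems, uniform in the volume, go back to \citet{BJS00}.

\item \citet{NW20} and \citet{WCC26} sample from high-dimensional posteriors by localizing near the
mode, given a warm start. \citet{BMNW23} show that free energy barriers can defeat cold-start MCMC
for unimodal targets. Our lower bound also exploits a competition between energy and entropy. It
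combines this with the standard device of hiding mass in a random region, used for example by
\citet{HZ25}.

\item Several of our tools are classical. Extremal functions for the LSI, and their use together
with Bochner's identity, are due to \citet{Rot81,Rot86}. Identity \eqref{eq:groundstate} below is
the usual ground state transformation. The matrix moment estimate in Lemma~\ref{lem:hessian}
follows \citet{HT21}. Lemma~\ref{lem:average} uses Stein's method in the spirit of the second-order
Poincar\'e inequalities of \citet{Cha09}. Frobenius-Lipschitz Hessians were used by \citet{CG23}
to analyze Hamiltonian Monte Carlo, with isoperimetry as an assumption.
\end{itemize}

\section{Preliminaries and Technical Background}

\subsection{Isoperimetric Inequalities and Optimizability}
Let $\pi$ have a positive $C^2$ density, and write
$\FI(\nu\|\pi)=\int|\nabla\log\frac{\mathrm d\nu}{\mathrm d\pi}|^2\dd\nu$.
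\begin{definition}[PI and LSI]
$\CPI(\pi)$ and $\CLSI(\pi)$ are the least constants in $[0,\infty]$ such that
\[
\Var_\pi(f)\le\CPI(\pi)\int|\nabla f|^2\dd\pi,\qquad
\KL(\nu\|\pi)\le\tfrac12\CLSI(\pi)\,\FI(\nu\|\pi)
\]
for all $f\in C_c^\infty$ and all probability measures $\nu\propto f^2\pi$. We say that the
inequality holds \emph{at rate $a$} if its constant is at most $1/a$.
\end{definition}
Both inequalities extend to $f\in H^1(\pi)$ by density. We use the following standard facts, all
found in Chapters 4, 5 and 9 of \citet{BGL14}.
\begin{itemize}
\item[(F1)] An LSI at rate $a$ implies a PI at rate $a$. Summing over coordinates, a vector field
$v$ then satisfies $\Var_\pi(v):=\E|v-\E v|^2\le a^{-1}\E\|\nabla v\|_\Fr^2$. The PI also holds
for $\pi\otimes\pi$ at the same rate.
\item[(F2)] An LSI at rate $a$ implies
$W_2(\nu,\pi)^2\le\frac2a\KL(\nu\|\pi)\le a^{-2}\FI(\nu\|\pi)$ \citep{OV00}.
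\item[(F3)] If $\KL(\nu\|\pi)\le\frac1{2a}\FI(\nu\|\pi)+D$ for all $\nu$, then
$\CLSI(\pi)\le\frac1a+(1+\frac D2)\CPI(\pi)$.
\item[(F4)] Let $\pi\propto e^{-V}$. If
$\E[\|\nabla^2f\|_\Fr^2+\ip{\nabla f}{\nabla^2V\nabla f}]\ge a\,\E|\nabla f|^2$ for all
$f\in C_c^\infty$, then $\pi$ satisfies a PI at rate $a$.
\end{itemize}

\begin{definition}[P\L{} constant]
For a non-constant $G$ that is bounded below, $\lambda(G)$ is the largest $\lambda\ge0$ such that
$|\nabla G|^2\ge2\lambda(G-\inf G)$ on $\R^d$.
\end{definition}
Equivalently, $\lambda(G)$ is the best rate such that GF shrinks $G-\inf G$ by a factor
$e^{-2\lambda t}$ from every initialization. When $\lambda(G)>0$, the function $G$ is optimizable
in the sense of \citet{CS24}, with itself as Lyapunov function. If $\|\nabla^2G\|_\op\le L$, then
$\lambda(G)\le L$. If $G$ has a unique minimizer $m$, then \citep{KNS16}
\begin{equation}\label{eq:growth}
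G(w)-G(m)\ge\tfrac12\lambda(G)|w-m|^2,\qquad|\nabla G(w)|\ge\lambda(G)|w-m|,\qquad
\nabla^2G(m)\succeq\lambda(G)I.
\end{equation}

\subsection{The Role of Temperature and Regularity}
\begin{assumption}\label{ass:main}
The function $F\in C^3(\R^d)$ has the unique global minimizer $0$, and
$\liminf_{|w|\to\infty}F(w)/|w|>0$. For some $L>0$ and $0<\rho\le\tau\le\rho\sqrt d$, and for all
$w,w'$,
\[
\|\nabla^2F(w)\|_\op\le L,\quad
\|\nabla^2F(w)-\nabla^2F(w')\|_\op\le\rho|w-w'|,\quad
\|\nabla^2F(w)-\nabla^2F(w')\|_\Fr\le\tau|w-w'|.
\]
\end{assumption}
The third bound always holds with $\tau=\rho\sqrt d$, so it restricts $F$ only through the size of
$\tau$. Empirical risks often lie at the opposite extreme.
\begin{definition}[Ridge sums]
$F$ is a \emph{$\tau$-ridge sum} if $F(w)=q(w)+\sum_{k=1}^nf_k(\ip{x_k}{w})$, where $q$ is a
polynomial of degree at most two, $\sum_kx_kx_k^\top\preceq I$, and $|f_k'''|\le\tau$.
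\end{definition}
For such $F$, both Lipschitz bounds hold with $\rho=\tau$. Indeed, if $X$ has rows $x_k$, then
$\|X\|_\op\le1$ and $\nabla^2F(w)-\nabla^2F(w')=X^\top DX$, with $D$ diagonal and
$\|D\|_\Fr\le\tau|X(w-w')|$. Throughout, we set
\begin{equation}\label{eq:omega}
\omega=5\min\{\tau\log(ed),\ \rho\sqrt d\}\ \text{ in general},\qquad
\omega=2\tau\ \text{ for $\tau$-ridge sums}.
\end{equation}

Some third-order information is needed for a temperature threshold to make sense. Replacing $F$ by
$t^{-2}F(t\,\cdot)$ preserves $L$ and $\lambda(F)$, and amounts to replacing $\beta$ by
$\beta/t^2$. The invariant measures of inverse temperature are ratios such as
$\beta\lambda(F)^3/\tau^2$.

\section{Connecting Optimizability and Sampling at Finite Temperature}
\textbf{Convention.} From now on, $C$ and $c$ are positive universal constants unless stated
otherwise. We define
\[
\alpha_b=\frac1{b\,\CLSI(\mu_b)},\qquad
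\bar F_b(w)=\E_{Y\sim\mu_b}F(w+Y),\qquad
\hat F_b(w)=\E_{Z\sim\cN(0,(b\nabla^2F(0))^{-1})}F(w+Z).
\]

\subsection{Main Results: The Exact Threshold}
\begin{theorem}[Isoperimetry is optimizability of the averaged landscape]\label{thm:exact}
Let $F$ satisfy Assumption~\ref{ass:main} and let $\beta>0$. Put
\[
\eta=\frac{\omega}{(\beta L^3)^{1/2}},\qquad\zeta=\frac{\rho\tau^2\sqrt d}{(\beta L^3)^{3/2}}.
\]
\begin{enumerate}
\item We have
$\displaystyle\Big|\inf_{b\ge\beta}\alpha_b-\inf_{b\ge\beta}\lambda(\bar F_b)\Big|\le CL\,\eta^{2/7}$.
\item If $\nabla^2F(0)\succ0$, then also
$\displaystyle\Big|\inf_{b\ge\beta}\alpha_b-\inf_{b\ge\beta}\lambda(\hat F_b)\Big|\le CL\,(\eta^{2/7}+\zeta^{1/5})$.
\end{enumerate}
\end{theorem}
The theorem assumes neither optimizability nor isoperimetry. It says that each implies the other,
at the same rate and on the same interval of temperatures. For fixed $L$ and $\tau$, the first
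error vanishes when $\beta\gg\log^2d$ and the second when $\beta\gg d^{1/3}$. For ridge sums, the
first error does not depend on $d$. We have not optimized the exponents $2/7$ and $1/5$.

\subsection{Main Results: The Worst-Case Threshold}
\begin{theorem}[Sharp PI and LSI from optimizability]\label{thm:sqrt}
Let $F$ satisfy Assumption~\ref{ass:main} with $\lambda:=\lambda(F)>0$. Let $\kappa=L/\lambda$ and
$\eps\in(0,1]$. If
\begin{equation}\label{eq:threshold}
\beta\ge\frac{C}{\eps^2\lambda^3}\Big(\rho\tau\sqrt d+\kappa^4\omega^2\Big),
\end{equation}
then
\begin{equation}\label{eq:sharp}
\Big|\frac1{\beta\,\CLSI(\mu_\beta)}-\lambda\Big|\le\eps\lambda,\qquad
\Big|\frac1{\beta\,\CPI(\mu_\beta)}-\lambda_{\min}(\nabla^2F(0))\Big|\le\eps\lambda.
\end{equation}
\end{theorem}
The first term of \eqref{eq:threshold} cannot be improved, even by changing the algorithm. Below, a
\emph{query} at $w$ returns the value and all derivatives of $F$ at $w$.
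\begin{theorem}[Hardness below the threshold]\label{thm:lower}
Let $d\ge C$, $0<\rho\le\tau\le\rho\sqrt d$ and $0<\beta\le c\rho\tau\sqrt d$. Put
$N_*=d\min\{1,\tau^2/\beta\}$, so that $N_*\ge\sqrt d$. There is a family of functions satisfying
Assumption~\ref{ass:main} with these $\rho,\tau$, with $L\le C$ and with $\lambda(F)\ge1/2$, such
that:
\begin{enumerate}
\item Every member has $\beta\,\CPI(\mu_\beta)\ge e^{cN_*}$.
\item If a randomized algorithm makes at most $q$ queries and, for every member, outputs a sample
within $\TV$ distance $1/2$ of $\mu_\beta$, then $q\ge e^{cN_*}$.
\end{enumerate}
\end{theorem}
\begin{remark}
We have $\omega^2\le25\rho\tau\sqrt d$ if $\tau\le\rho\sqrt d/\log^2(ed)$ or if
$\tau=\rho\sqrt d$. In these cases the two theorems match up to a constant, for bounded $\kappa$.
In the remaining range they match up to a factor $\log(ed)$. Moreover, suppose
$\tau\log^2d=o(\rho\sqrt d)$. Then $\eta,\zeta\to0$ throughout the critical window
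$\beta\asymp\rho\tau\sqrt d/L^3$. So inside that window, Theorem~\ref{thm:exact} determines the
threshold of each individual $F$ from Gaussian integrals of $F$.
\end{remark}

\subsection{Algorithmic Implications for Sampling}
\begin{corollary}\label{cor:lmc}
Suppose Theorem~\ref{thm:sqrt} applies with $\eps=1/2$. Let $w_0\in\R^d$ and $\delta\in(0,1)$.
Then LMC, started from $\cN(w_0,(\beta L)^{-1}I)$ with a suitable step size, is within $\TV$
distance $\delta$ of $\mu_\beta$ after
$O\big(\kappa^2d\,\delta^{-2}\log\frac{2+\beta F(w_0)+d\log\kappa}{\delta}\big)$ gradient
evaluations.
\end{corollary}
\begin{proof}
Consider a target with an $M$-smooth potential and an LSI at rate $a$. By Theorem 1 of
\citet{VW19}, $k$ steps of size $h\le a/(4M^2)$ give $\KL_k\le e^{-ahk}\KL_0+8hdM^2/a$. Here
$a=\beta\lambda/2$ and $M=\beta L$. Smoothness and \eqref{eq:growth} give
$\KL_0\le\beta F(w_0)+\frac d2\log\kappa$. Take $h=a\delta^2/(8dM^2)$ and apply Pinsker's
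Inequality.
\end{proof}
Any faster sampler that needs only smoothness and an LSI can be used in place of LMC.

\section{Examples and Applications}
The scale $\sqrt d$ arises because thermal averaging can change $\nabla F$ by as much as
$\tau\sqrt d/(\lambda\beta)$. For a ridge sum, it is enough that each feature $\ip{x_k}{w}$
typically stays near its optimal value. Symmetry and randomness are two ways to ensure this.

\begin{corollary}[Even ridge sums at dimension-free temperature]\label{cor:even}
Let $F$ be a $\tau$-ridge sum satisfying Assumption~\ref{ass:main}, with $\lambda=\lambda(F)>0$ and
$F(-w)=F(w)$. Then for $\eps\in(0,1]$, \eqref{eq:sharp} holds for all
$\beta\ge C\kappa^4\tau^2/(\eps^2\lambda^3)$.
\end{corollary}

\begin{example}[Non-convex losses with arbitrary design]
Let $F(w)=\sum_kf_k(\ip{x_k}{w})$ with each $f_k$ even, $f_k(0)=0$, $|f_k''|\le L$,
$|f_k'''|\le\tau$ and $sf_k'(s)\ge c_1s^2$ for some $c_1>0$. These conditions allow $f_k$ to be
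non-convex. If the $x_k$ span $\R^d$, a linear change of variables gives $\sum_kx_kx_k^\top=I$. In
these variables $|\nabla F(w)|\ge c_1|w|$ and $F(w)\le L|w|^2/2$, so $\lambda(F)\ge c_1^2/L$. Thus
Corollary~\ref{cor:even} applies at a temperature independent of $n$, $d$ and the design.
\end{example}

\begin{example}[GLM posteriors]\label{ex:glm}
Fix $\delta\in(0,1/2)$ and let $(1+\delta)d\le n\le d/\delta$. Let the link $\psi\in C^3(\R)$
satisfy $\delta\le\psi'\le1/\delta$ and $(1+|s|)(|\psi''(s)|+|\psi'''(s)|)\le1/\delta$; a smoothed
leaky ReLU is one example. Fix $\theta\in\R^d$ with $|\theta|\le\sqrt d/\delta$. We observe $x_k$
and $y_k=\psi(\ip{x_k}{\theta})+\sigma\eps_k$ for $k\le n$, where the $x_k\sim\cN(0,I/d)$ and
$\eps_k\sim\cN(0,1)$ are independent. Under the prior $\cN(0,I)$, the posterior is
\[
\mu_{\mathrm{post}}(\mathrm dw)\propto
\exp\Big(-\frac1{2\sigma^2}\sum_{k=1}^n\big(y_k-\psi(\ip{x_k}{w})\big)^2-\frac{|w|^2}2\Big)\dd w .
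\]
\end{example}
\begin{corollary}[LSI for GLM posteriors]\label{cor:glm}
There are $c,C>0$ depending only on $\delta$ such that the following holds in
Example~\ref{ex:glm}. If $d\ge C$ and $0<\sigma\le c(\log d)^{-3/2}$, then
$\CLSI(\mu_{\mathrm{post}})\le C\sigma^2$ with probability at least $1-C/d$.
\end{corollary}
Here $\sigma^{-2}$ plays the role of $\beta$, so the condition reads $\beta\gtrsim\log^3d$.

\section{High-Level Proof Ideas}
Rescale so that $\mu\propto e^{-V}$ with $\|\nabla^2V\|_\op\le1$. Low temperature now means that
$\tau$ is small. Let $\bar V(z)=\E_\mu V(z+Y)$, and let $\mu^z$ be the translate of $\mu$ by $z$.

\paragraph{Testing on translates:} We have $\KL(\mu^z\|\mu)=\bar V(z)-\bar V(0)$ and
\begin{equation}\label{eq:translate}
\FI(\mu^z\|\mu)=|\nabla\bar V(z)|^2+\Var_\mu\big(\nabla V(z+\cdot)-\nabla V\big).
\end{equation}
Under a PI, the last term is $O(\tau^2|z|^2)$ with no factor of $d$. This is why the Frobenius norm
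is the relevant one. So an LSI for $\mu$ gives a P\L{} inequality for $\bar V$.

\paragraph{Translates are the only obstruction:} Suppose the LSI fails at rate $a$. Let $\nu$
minimize $\frac12\FI(\cdot\|\mu)-a\,\KL(\cdot\|\mu)$, and let
$u=\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}$. The Euler-Lagrange equation gives
$(-\mathcal L_\nu+\nabla^2V)u=au$, where $\mathcal L_\nu$ is the Langevin generator of $\nu$.
Global minimality implies that $\nu$ satisfies an LSI at rate $a$. So on the mean-zero part of $u$,
the operator $-\mathcal L_\nu$ alone accounts for the whole eigenvalue $a$, and $\nabla^2V$ can
contribute almost nothing.

However, $\E_\mu\nabla^2V$ is positive definite, and $\E_\nu\nabla^2V$ differs from it by at most
$\tau W_2(\nu,\mu)$ in Frobenius norm. This difference may be large. But integration by parts
bounds the Frobenius norm of $\operatorname{Cov}_\nu(u)$, which prevents $u$ from fluctuating much
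in the affected directions. Hence $u$ is nearly constant, and $\nu$ is nearly a translate of $\mu$.

\paragraph{Continuity in temperature:} The previous step shows that the Log-Sobolev rate is either
very small or close to $\lambda(\bar V)$. At zero temperature the second alternative holds. The rate
cannot jump by more than a factor of two as the temperature varies, so it stays in the second
alternative for as long as $\lambda(\bar V)$ is bounded below.

\begin{thebibliography}{99}\small
\bibitem[Bach et~al.(2000)]{BJS00} V. Bach, T. Jecko, and J. Sj\"ostrand. Correlation asymptotics
of classical lattice spin systems with nonconvex Hamilton function at low temperature.
\emph{Annales Henri Poincar\'e}, 1, 2000.
\bibitem[Bakry et~al.(2014)]{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry
of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bandeira et~al.(2023)]{BMNW23} A. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free
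energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal
distributions. \emph{Philosophical Transactions of the Royal Society A}, 381, 2023.
\bibitem[Bauerschmidt et~al.(2025)]{BBD25} R. Bauerschmidt, T. Bodineau, and B. Dagallier. A
criterion on the free energy for log-Sobolev inequalities in mean-field particle systems.
arXiv:2503.24372, 2025.
\bibitem[Chatterjee(2009)]{Cha09} S. Chatterjee. Fluctuations of eigenvalues and second order
Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143, 2009.
\bibitem[Chen and Sridharan(2024)]{CS24} A. Y. Chen and K. Sridharan. Optimization, isoperimetric
inequalities, and sampling via Lyapunov potentials. arXiv:2410.02979, 2024.
\bibitem[Chen and Gatmiry(2023)]{CG23} Y. Chen and K. Gatmiry. When does Metropolized Hamiltonian
Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, 2023.
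\bibitem[Chewi and Stromme(2024)]{ChS24} S. Chewi and A. J. Stromme. The ballistic limit of the
log-Sobolev constant equals the Polyak-\L ojasiewicz constant. arXiv:2411.11415, 2024.
\bibitem[Delgadino et~al.(2026)]{DGR26} M. G. Delgadino, R. S. Gvalani, and M. Rosenzweig. The
mean-field limit of the log Sobolev constant. arXiv:2612.41399, 2026.
\bibitem[Gong et~al.(2024)]{GHS24} Y. Gong, N. He, and Z. Shen. Poincar\'e inequality for local
log-Polyak-\L ojasiewicz measures: non-asymptotic analysis in low-temperature regime.
arXiv:2501.00429, 2024.
\bibitem[He and Zhang(2025)]{HZ25} Y. He and C. Zhang. On the query complexity of sampling from
non-log-concave distributions. In \emph{Conference on Learning Theory}, 2025.
\bibitem[Huang and Tropp(2021)]{HT21} D. Huang and J. A. Tropp. From Poincar\'e inequalities to
nonlinear matrix concentration. \emph{Bernoulli}, 27, 2021.
\bibitem[Karimi et~al.(2016)]{KNS16} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of
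gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition. In \emph{ECML
PKDD}, 2016.
\bibitem[Monmarch\'e(2026)]{Mon26} P. Monmarch\'e. Equivalence between $N$-particle log-Sobolev
inequalities and non-linear \L ojasiewicz inequalities for a class of mean field systems.
arXiv:2609.06574, 2026.
\bibitem[Nickl and Wang(2020)]{NW20} R. Nickl and S. Wang. On polynomial-time computation of
high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298, 2020.
\bibitem[Otto and Villani(2000)]{OV00} F. Otto and C. Villani. Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis},
173, 2000.
\bibitem[Rothaus(1981)]{Rot81} O. S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of
Schr\"odinger operators. \emph{Journal of Functional Analysis}, 42, 1981.
\bibitem[Rothaus(1986)]{Rot86} O. S. Rothaus. Hypercontractivity and the Bakry-Emery criterion for
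compact Lie groups. \emph{Journal of Functional Analysis}, 65, 1986.
\bibitem[V\'azquez(1984)]{Vaz84} J. L. V\'azquez. A strong maximum principle for some quasilinear
elliptic equations. \emph{Applied Mathematics and Optimization}, 12, 1984.
\bibitem[Vempala and Wibisono(2019)]{VW19} S. Vempala and A. Wibisono. Rapid convergence of the
unadjusted Langevin algorithm: isoperimetry suffices. In \emph{NeurIPS}, 2019.
\bibitem[Wang et~al.(2026)]{WCC26} R. Wang, X. Chen, and S. Chewi. Sampling from constrained Gibbs
measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369, 2026.
\end{thebibliography}

\appendix

\paragraph{Notation.} We call $V\in C^3(\R^d)$ \emph{admissible} if
$\liminf_{|w|\to\infty}V(w)/|w|>0$ and the three Hessian bounds of Assumption~\ref{ass:main} hold
with $L=1$. Its parameter $\omega\ge\tau$ is given by \eqref{eq:omega}. For $Y\sim\mu\propto e^{-V}$
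we write
\[
\alpha(V)=1/\CLSI(\mu),\qquad\gamma(V)=1/\CPI(\mu),\qquad\bar V(z)=\E V(z+Y),\qquad\Hs=\nabla^2V.
\]
Since $\bar V(z)-\bar V(0)=\KL(\mu^z\|\mu)$, the unique minimizer of $\bar V$ is $0$. The symbol
$\ve$ always denotes a unit vector. By symmetry of third derivatives,
\begin{equation}\label{eq:third}
\|\nabla(\Hs\ve)\|_\Fr=\|\partial_\ve\Hs\|_\Fr\le\tau,\qquad\text{equivalently}\qquad
\textstyle\sum_j(\partial_j\Hs)^2\preceq\tau^2I.
\end{equation}
Integration by parts gives $\E[\ip{\ve}{Y-\E Y}\partial_\ve V(Y)]=1$ and
$\E(\partial_\ve V)^2=\ip{\ve}{\E\Hs\,\ve}$. By Cauchy-Schwarz and (F1),
\begin{equation}\label{eq:CR}
\alpha(V)\le\gamma(V)\le\lambda_{\min}(\E_\mu\Hs)\le1.
\end{equation}
We write $\|\cdot\|_2$ for the $L^2$ norm under the measure in use, with the Frobenius norm on
matrices.

\section{Proofs}

\subsection{The Extremal Measure}
We call $V$ \emph{$a$-coercive} if, for some $c',C'>0$ that may depend on $V$ and $d$,
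\begin{equation}\label{eq:coercive}
\min\{V(w),\ |\nabla V(w)|^2-2aV(w)\}\ge c'|w|^2-C'\qquad\text{for all }w.
\end{equation}
These constants serve only for compactness and enter no estimate. In this subsection we add a
constant to $V$ so that $\mu=e^{-V}$. Let $\Sigma$ be the set of $\phi\in H^1(\R^d)$ with
$|w|\phi\in L^2$ and $\int\phi^2=1$. For $\phi\in\Sigma$, integration by parts gives
\begin{align*}
Q_V(\phi)&:=\int|2\nabla\phi+\phi\nabla V|^2=\int4|\nabla\phi|^2+(|\nabla V|^2-2\Delta V)\phi^2,\\
D_V(\phi)&:=\tfrac12Q_V(\phi)-a\,\KL(\phi^2\|\mu)=\int2|\nabla\phi|^2+U\phi^2-a\phi^2\log\phi^2,
\end{align*}
where $U=\frac12|\nabla V|^2-\Delta V-aV$. Note that $Q_V(\phi)=\FI(\phi^2\|\mu)$ and
$D_V\le Q_V/2$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $V_n$ and $V$ be admissible and $a$-coercive with common constants. Suppose $V_n\to V$
pointwise, together with the first two derivatives. Let $\phi_n\in\Sigma$ with
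$\sup_nD_{V_n}(\phi_n)<\infty$. Then a subsequence converges in $L^2$ to some $\phi\in\Sigma$, and
along it $Q_V(\phi)\le\liminf Q_{V_n}(\phi_n)$ and $D_V(\phi)\le\liminf D_{V_n}(\phi_n)$.
\end{lemma}
\begin{proof}
The Euclidean Log-Sobolev Inequality gives $a\int\phi^2\log\phi^2\le\int|\nabla\phi|^2+C(a,d)$ on
$\Sigma$. With \eqref{eq:coercive} and $|\Delta V_n|\le d$, this bounds
$\int|\nabla\phi_n|^2+|w|^2\phi_n^2$. By Rellich's theorem and the moment bound, a subsequence
converges weakly in $H^1$, almost everywhere, and in $L^p$ for all $p$ in a neighborhood of $2$.
Hence $\int\phi_n^2\log\phi_n^2$ converges to $\int\phi^2\log\phi^2$. The gradient terms are weakly
lower semicontinuous. The potentials multiplying $\phi_n^2$ converge pointwise and are uniformly
bounded below, so Fatou's lemma applies to the remaining terms.
\end{proof}

\begin{lemma}[The extremal measure]\label{lem:extremal}
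Let $V$ be admissible and $a$-coercive, with $a>\alpha(V)$. There is a probability measure
$\nu=e^h\mu$ with $h\in C^3$, finite second moment and finite $\FI(\nu\|\mu)$, such that:
\begin{enumerate}
\item $\FI(\nu\|\mu)<2a\,\KL(\nu\|\mu)$.
\item $\nu$ satisfies an LSI at rate $a$.
\item The field $u=\nabla h$ lies in $H^1(\nu)$, and for every $C^1$ vector field $v\in H^1(\nu)$,
\begin{equation}\label{eq:weak}
\E_\nu\ip{\nabla u}{\nabla v}+\E_\nu\ip{v}{\Hs u}=a\,\E_\nu\ip{v}{u}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compact}, $D_V$ attains its minimum $D_*$ at some $\phi\in\Sigma$. Replacing
$\phi$ by $|\phi|$, we may take $\phi\ge0$. Let $\nu=\phi^2\dd w$. Since $a>\alpha(V)$, we have
$D_*<0$, which is point 1. The Euler-Lagrange equation is
\begin{equation}\label{eq:EL}
-2\Delta\phi+U\phi-a\phi\log\phi^2=D_*\phi,
\end{equation}
where the multiplier is identified by testing against $\phi$. The nonlinearity is subcritical and
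$U\in C^1$, so elliptic regularity gives $\phi\in C^2$. Locally, where $\phi$ is small, we have
$\Delta\phi\le k(\phi)$ with $k(s)=C's\log(1/s)$. Since $\int_0(sk(s))^{-1/2}\dd s=\infty$, the
strong maximum principle of \citet{Vaz84} gives $\phi>0$.

Let $g\in C_c^\infty$ with $\int g^2\dd\nu=1$. Testing \eqref{eq:EL} against $g^2\phi$ yields
\begin{equation}\label{eq:groundstate}
D_V(g\phi)=D_*+2\int|\nabla g|^2\dd\nu-a\int g^2\log g^2\dd\nu .
\end{equation}
As $D_V(g\phi)\ge D_*$, this proves point 2.

In terms of $h=\log\phi^2+V$, equation \eqref{eq:EL} reads
\[
\Delta h-\ip{\nabla V}{\nabla h}+\tfrac12|\nabla h|^2+ah=-D_* .
\]
Schauder estimates give $h\in C^3$. Differentiating, we get $-\mathcal L_\nu u+\Hs u=au$, where
$\mathcal L_\nu=\Delta+\ip{u-\nabla V}{\nabla}$ acts on each coordinate. This proves
\eqref{eq:weak} for compactly supported $v$. Take $v=\chi^2u$, for a cutoff $\chi$ with
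$0\le\chi\le1$ and $|\nabla\chi|\le1$. Then
\[
\|\chi\nabla u\|_2^2\le(a+1)\|u\|_2^2+2\|\chi\nabla u\|_2\|u\|_2 .
\]
Since $\|u\|_2^2=\FI(\nu\|\mu)<\infty$, letting $\chi\uparrow1$ gives $\nabla u\in L^2(\nu)$.
Cutting off a general $v$ now gives \eqref{eq:weak}.
\end{proof}

\subsection{The Estimate at a Single Temperature}
\begin{proposition}\label{prop:key}
Let $V$ be admissible, with $\alpha=\alpha(V)>0$ and $\bar\lambda=\lambda(\bar V)$. Then
\[
(1-100\,\omega\alpha^{-7/2})\,\bar\lambda\ \le\ \alpha\ \le\ \bar\lambda+\tau^2\alpha^{-2},
\qquad\quad 0\le\lambda_{\min}(\nabla^2\bar V(0))-\gamma(V)\le2\omega/\alpha .
\]
\end{proposition}
\begin{proof}
\textbf{Part 1: The upper bound on $\alpha$.} The field $\nabla V(z+\cdot)-\nabla V$ has Jacobian
of Frobenius norm at most $\tau|z|$. By (F1), the variance in \eqref{eq:translate} is at most
$\tau^2|z|^2/\alpha$. By (F2), $|z|^2=W_2(\mu^z,\mu)^2\le\frac2\alpha(\bar V(z)-\bar V(0))$. So the
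LSI applied to $\mu^z$ gives
\[
2(\alpha-\tau^2\alpha^{-2})(\bar V(z)-\bar V(0))\le|\nabla\bar V(z)|^2 .
\]

\textbf{Part 2: The lower bound on $\alpha$.} We may assume $\bar\lambda>\alpha$ and
$\tau\le\omega\le\alpha^{7/2}/100$. Fix $a\in(\alpha,\bar\lambda)$, and note $a\le1$. By the P\L{}
inequality and \eqref{eq:growth}, $\bar V$ is $a$-coercive. Since $\nabla V-\nabla\bar V$ is
bounded, both $V-\bar V$ and $|\nabla V|^2-|\nabla\bar V|^2$ grow at most linearly. So $V$ is
$a$-coercive too.

Take $\nu$ and $u$ from Lemma~\ref{lem:extremal}. Both $\mu$ and $\nu$ satisfy an LSI at rate
$\alpha$. In this part, expectations and norms are under $\nu$ unless indicated. Put
\[
R=\|u\|_2>0,\qquad\bar u=\E u=\E\nabla V,\qquad\tilde u=u-\bar u,\qquad s=\|\tilde u\|_2 .
\]
The identity for $\bar u$ holds because $u-\nabla V=\nabla\log\nu$ has mean zero. By (F2),
$W_2(\nu,\mu)\le R/\alpha$.

\emph{Step a: $u$ is nearly constant.} We claim that
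\begin{equation}\label{eq:s}
s\le8\tau R\,\alpha^{-5/2}.
\end{equation}
We may assume $s>\tau R\alpha^{-1/2}$. By (F1) and \eqref{eq:third},
$\Var(\Hs\bar u)\le\tau^2R^2/\alpha$. As $\tilde u$ is centered,
$|\E\ip{\tilde u}{\Hs\bar u}|\le s\tau R\alpha^{-1/2}$. So \eqref{eq:weak} with $v=\tilde u$ gives
\[
\|\nabla u\|_2^2+\E\ip{\tilde u}{\Hs\tilde u}\le as^2+s\tau R\alpha^{-1/2}.
\]
Since $\Hs\succeq-I$, this implies $\|\nabla u\|_2\le2s$. The PI for $\nu$ at rate $a$ gives
$\|\nabla u\|_2^2\ge as^2$, so it also implies
\begin{equation}\label{eq:upper}
\E\ip{\tilde u}{\Hs\tilde u}\le s\tau R\alpha^{-1/2}.
\end{equation}

We now bound the left side of \eqref{eq:upper} from below. Let $M=\E[\tilde u\tilde u^\top]$.
Writing $u=\nabla V+\nabla\log\nu$ and integrating by parts,
\[
M=\E[\tilde u\,\nabla V^\top]-\E\nabla u .
\]
By (F1), $\Var(\partial_\ve V)\le1/\alpha$ for every $\ve$. So row $i$ of the first matrix has norm
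at most $\|\tilde u_i\|_2\alpha^{-1/2}$, and
\[
\|M\|_\Fr\le s\alpha^{-1/2}+2s\le3s\alpha^{-1/2}.
\]
Decompose $\Hs=\E_\mu\Hs+(\E\Hs-\E_\mu\Hs)+(\Hs-\E\Hs)$. The first term is at least $\alpha I$ by
\eqref{eq:CR}. The second has Frobenius norm at most $\tau W_2(\nu,\mu)\le\tau R/\alpha$. The third
is controlled by Lemma~\ref{lem:hessian}. Therefore
\[
\E\ip{\tilde u}{\Hs\tilde u}\ \ge\ \alpha s^2-\frac{\tau R}{\alpha}\|M\|_\Fr-\frac{3\omega}{\alpha}s^2
\ \ge\ \frac\alpha2s^2-3s\tau R\alpha^{-3/2}.
\]
Together with \eqref{eq:upper}, this proves \eqref{eq:s}.

\emph{Step b: $\nu$ is nearly a translate of $\mu$.} Let $X\sim\nu$, and let $m$ minimize
$z\mapsto\E V(X-z)$. Then $\E\nabla V(X-m)=0$. Let $\nu_0$ be the law of $X-m$, and put
$J=\FI(\nu_0\|\mu)^{1/2}$. We have
\[
\nabla\log\frac{\mathrm d\nu_0}{\mathrm d\mu}(X-m)=u(X)+\big(\nabla V(X-m)-\nabla V(X)\big).
\]
This vector has mean zero, so $J^2$ is its variance. The field in parentheses has Jacobian of
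Frobenius norm at most $\tau|m|$. By (F1), $J\le s+\tau|m|\alpha^{-1/2}$. By (F2) and the triangle
inequality, $|m|=W_2(\nu,\nu_0)\le(R+J)/\alpha$. Combining these with \eqref{eq:s} and
$\tau\alpha^{-3/2}\le1/100$ gives $J\le10\tau R\alpha^{-5/2}$. With
$j:=10\tau\alpha^{-7/2}\le1/10$, we obtain
\[
J\le j\alpha R,\qquad W_2(\nu_0,\mu)\le jR,\qquad|m|\le2R/\alpha .
\]

\emph{Step c: Applying the P\L{} inequality.} We have $\bar u=\E_{\nu_0}\nabla V(m+\cdot)$, and
$\nabla V$ is $1$-Lipschitz. Hence $|\nabla\bar V(m)|\le|\bar u|+jR\le(1+j)R$. Next, differential
entropy is translation invariant and $V(m+\cdot)-V$ is $|m|$-Lipschitz. Thus
\begin{align*}
\KL(\nu\|\mu)&=\KL(\nu_0\|\mu)+\E_{\nu_0}[V(m+\cdot)-V]\\
&\le\frac{J^2}{2\alpha}+\bar V(m)-\bar V(0)+|m|\,jR
\ \le\ \frac{R^2}2\Big(\frac{(1+j)^2}{\bar\lambda}+\frac{5j}\alpha\Big).
\end{align*}
By Lemma~\ref{lem:extremal}, the left side exceeds $R^2/(2a)$. As $\bar\lambda>\alpha$, we get
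$1/a\le1/\bar\lambda+8j/\alpha$. Letting $a\downarrow\alpha$ gives $\alpha\ge(1-8j)\bar\lambda$, as
required.

\textbf{Part 3: The Poincar\'e constant.} Let
$h_0=\lambda_{\min}(\nabla^2\bar V(0))=\lambda_{\min}(\E_\mu\Hs)$. By \eqref{eq:CR},
$\gamma(V)\le h_0\le1$, so we may assume $\omega\le\alpha$. For $v=\nabla f$ with $f\in C_c^\infty$,
Lemma~\ref{lem:hessian} under $\mu$ gives
\[
\|\nabla v\|_2^2+\E_\mu\ip{v}{\Hs v}\ge\Big(h_0-\frac\omega\alpha-\frac{\omega^2}{4\alpha^2}\Big)\|v\|_2^2
\ge\Big(h_0-\frac{2\omega}\alpha\Big)\|v\|_2^2 .
\]
We conclude by (F4).
\end{proof}

\subsection{The Continuity Argument}
\begin{proposition}\label{prop:path}
Let $(V_t)_{t\in[0,1]}$ be admissible, each with parameter at most $\omega$. Suppose $V_t$,
$\nabla V_t$ and $\nabla^2V_t$ are jointly continuous in $(t,w)$. Let $\lambda\in(0,1]$, and suppose:
\begin{enumerate}
\item[(i)] the $V_t$ are $\lambda/2$-coercive with common constants;
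\item[(ii)] $\alpha(V_0)\ge\lambda/2$;
\item[(iii)] for every $t$, if $\alpha(V_t)\ge\lambda/5$ then $\lambda(\bar V_t)\ge\lambda$.
\end{enumerate}
Then $\alpha(V_t)\ge\lambda-C_0\,\omega\lambda^{-5/2}$ for all $t$, where $C_0=200\cdot5^{7/2}$.
\end{proposition}
\begin{proof}
We may assume $C_0\omega\lambda^{-7/2}\le1$. By (iii) and Proposition~\ref{prop:key},
\begin{equation}\label{eq:improve}
\alpha(V_t)\ge\lambda/5\implies\alpha(V_t)\ge\big(1-\tfrac12C_0\omega\lambda^{-7/2}\big)\lambda\ge\lambda/2 .
\end{equation}
So with $a=\lambda/2$, it suffices to show that $T=\{t:\alpha(V_t)\ge a\}$ is all of $[0,1]$. By
(i) and dominated convergence, $\int e^{-V_t}$ is continuous in $t$, and we normalize it to $1$. The
set $T$ contains $0$. It is closed, because the LSI for each test function passes to the limit.

To see that $T$ is open, let $t_n\to t\in T$. We have $\min D_{V_{t_n}}\le0$ and $D_{V_t}\ge0$.
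Applying Lemma~\ref{lem:compact} to the minimizers gives $\min D_{V_{t_n}}\to0$. That is, the
hypothesis of (F3) holds for $e^{-V_{t_n}}$ with a defect tending to $0$. Next,
\[
4\gamma(V)=\inf\Big\{Q_V(\phi):\phi\in\Sigma,\ \int\phi\,e^{-V/2}=0\Big\}.
\]
Apply Lemma~\ref{lem:compact} to near-minimizers, whose values are bounded by \eqref{eq:CR}. The
constraint passes to the limit, since $e^{-V_{t_n}/2}\to e^{-V_t/2}$ in $L^2$. Hence
$\liminf\gamma(V_{t_n})\ge\gamma(V_t)\ge a$. Now (F3) gives
$\liminf\alpha(V_{t_n})\ge a/2>\lambda/5$. By \eqref{eq:improve}, $t_n\in T$ for large $n$.
\end{proof}

\paragraph{The temperature path.} Given $F$ and $\beta$, define
\[
V(z)=\beta F\big(z/\sqrt{\beta L}\big),\qquad V_t(z)=t^{-2}V(tz)\quad(0<t\le1),\qquad
V_0(z)=\tfrac12\ip{z}{Kz},
\]
where $K=\nabla^2V(0)$. This rescaling multiplies $\rho,\tau,\omega$ by $(\beta L^3)^{-1/2}$, and
the new values are valid for every $V_t$. We keep the same letters for them, so that now
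$\omega=\eta$ and $\rho\tau^2\sqrt d=\zeta$. If $K\succ0$, let $\hat V_t=\E V_t(\cdot+Z)$ with
$Z\sim\cN(0,K^{-1})$. For $t>0$ and $b=\beta/t^2$, a change of variables gives
\[
\alpha(V_t)=\alpha_b/L,\qquad\lambda(V_t)=\lambda(F)/L,\qquad
\lambda(\bar V_t)=\lambda(\bar F_b)/L,\qquad\lambda(\hat V_t)=\lambda(\hat F_b)/L .
\]
The path has the required continuity, since $\nabla^2V_t(z)=\nabla^2V(tz)$. Suppose
$0<\lambda\le\lambda(V)$. Then \eqref{eq:growth} gives (i) and $K\succeq\lambda I$. So the Gaussian
LSI gives (ii), and (iii) holds at $t=0$. \emph{Thus for this path and such $\lambda$, only (iii)
for $t>0$ remains to be checked.}

\subsection{Proof of Theorem~\ref{thm:exact}}
Let $A,\bar\Lambda,\hat\Lambda\in[0,1]$ be the infima over $t\in(0,1]$ of $\alpha(V_t)$,
$\lambda(\bar V_t)$ and $\lambda(\hat V_t)$. As $b\to\infty$, the second moment of $\mu_b$ tends to
$0$, because $F$ has a unique minimizer and grows at least linearly. So $\bar F_b\to F$ and
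$\nabla\bar F_b\to\nabla F$ pointwise. The same holds for $\hat F_b$. Passing to the limit in
$|\nabla\bar F_b|^2\ge2L\bar\Lambda(\bar F_b-\bar F_b(0))$, and in its analogue for $\hat F_b$,
gives
\begin{equation}\label{eq:limit}
\lambda(V)\ge\bar\Lambda,\qquad\text{and}\qquad\lambda(V)\ge\hat\Lambda\ \text{ if }K\succ0 .
\end{equation}

\paragraph{Point 1.} We may assume $\eta\le1$. If $\bar\Lambda>0$, then by \eqref{eq:limit},
Proposition~\ref{prop:path} applies with $\lambda=\bar\Lambda$. Hence
\[
\bar\Lambda-A\le\min\{\bar\Lambda,\ C_0\eta\bar\Lambda^{-5/2}\}\le(C_0\eta)^{2/7}.
\]
Conversely, if $A>0$, Proposition~\ref{prop:key} gives
$A-\bar\Lambda\le\min\{A,\eta^2A^{-2}\}\le\eta^{2/3}\le\eta^{2/7}$.

\paragraph{Point 2.} Let $\vartheta=C_1(\eta^{2/7}+\zeta^{1/5})$, with $C_1$ a large universal
constant. We may assume $\vartheta\le1$. We claim that
\begin{equation}\label{eq:claim}
\min\{\lambda(V),\alpha(V_t)\}\ge\vartheta/10\implies|\lambda(\bar V_t)-\lambda(\hat V_t)|\le\vartheta/4 .
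\end{equation}
Put $a=\vartheta/10$. By Proposition~\ref{prop:key}, $\lambda(\bar V_t)\ge a-\eta^2/a^2\ge a/2$. By
Lemma~\ref{lem:average}, a translate $W$ of $\bar V_t$ satisfies
$|\nabla W-\nabla\hat V_t|\le\delta$, where
\[
\sqrt{\rho\delta}\le\zeta^{1/2}a^{-3/2}\le32\,C_1^{-5/2}\vartheta .
\]
Point 2 of Lemma~\ref{lem:stable}, with $G_1=W$ and $G_2=\hat V_t$, now proves \eqref{eq:claim}.

We show $\hat\Lambda\ge A-\vartheta$, for which we may assume $A\ge\vartheta$. By point 1 and
\eqref{eq:limit}, $\lambda(V)\ge\bar\Lambda\ge A-\vartheta/2$. So \eqref{eq:claim} applies for every
$t>0$, and $\hat\Lambda\ge\bar\Lambda-\vartheta/4\ge A-\vartheta$.

Finally we show $A\ge\hat\Lambda-\vartheta$, for which we may assume $\hat\Lambda\ge\vartheta$. Let
$\lambda=\hat\Lambda-\vartheta/4\ge\vartheta/2$. By \eqref{eq:limit}, $\lambda\le\lambda(V)$, and
\eqref{eq:claim} verifies (iii). Proposition~\ref{prop:path} gives
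$A\ge\lambda-C_0\eta(\vartheta/2)^{-5/2}\ge\hat\Lambda-\vartheta$. \qed

\subsection{Proofs of Theorem~\ref{thm:sqrt} and Corollary~\ref{cor:even}}
We use the temperature path and write $\lambda=\lambda(V)=1/\kappa$. In both statements, the
condition on $\beta$ gives $\omega\le c\eps\lambda^{7/2}$, with $c$ as small as we wish. We first
show that
\begin{equation}\label{eq:close}
\alpha(V_t)\ge\lambda/10\implies\sup_z\|\nabla^2\bar V_t(z)-\nabla^2V_t(z)\|_\op\le\eps\lambda/12 .
\end{equation}

In Theorem~\ref{thm:sqrt} we also have $\rho\tau\sqrt d\le c\eps^2\lambda^3$. By
Lemma~\ref{lem:average}, a translate $W$ of $\bar V_t$ satisfies
$|\nabla W-\nabla V_t|\le\delta:=5\tau\sqrt d/\lambda$. Thus
$\sqrt{\rho\delta}\le\sqrt{5c}\,\eps\lambda$. Recentering $W$ at its minimizer gives back $\bar V_t$.
So point 2 of Lemma~\ref{lem:stable}, with $G_1=V_t$ and $G_2=W$, proves \eqref{eq:close}.

In Corollary~\ref{cor:even}, each $V_t$ is a $\tau$-ridge sum. For any $\tau$-ridge sum,
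$\sum_kx_kx_k^\top\preceq I$ gives
\begin{equation}\label{eq:ridge}
\sup_z\|\nabla^2\bar V_t(z)-\nabla^2V_t(z)\|_\op\le\tau\max_k\E|\ip{x_k}{Y}|.
\end{equation}
By evenness $\E Y=0$. Since $|x_k|\le1$, (F1) bounds the right side by $\tau\sqrt{10/\lambda}$.
This proves \eqref{eq:close} in this case too.

By \eqref{eq:close} and point 1 of Lemma~\ref{lem:stable},
$|\lambda(\bar V_t)-\lambda|\le\eps\lambda/4$ whenever $t>0$ and $\alpha(V_t)\ge\lambda/10$. So
Proposition~\ref{prop:path} applies with $(1-\eps/4)\lambda$ in place of $\lambda$. It gives
$\alpha(V)\ge(1-\eps/2)\lambda$. In particular \eqref{eq:close} applies at $t=1$, and
Proposition~\ref{prop:key} gives
\[
\alpha(V)\le\lambda+\frac{\eps\lambda}4+\frac{4\tau^2}{\lambda^2}\le(1+\eps)\lambda,\qquad
|\gamma(V)-\lambda_{\min}(K)|\le\frac{\eps\lambda}{12}+\frac{4\omega}\lambda\le\eps\lambda .
\]
Multiplying by $L$ yields \eqref{eq:sharp}. \qed

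\subsection{Proof of Theorem~\ref{thm:lower}}
We work in the original units. The idea is to lower the energy on a small part of the shell where
the Gaussian measure concentrates. The change in the gradient is too small to disturb GF.

\paragraph{Part 1: The construction.} Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[1/4,4]$
and equals $1$ on $[1/2,2]$. Fix a smooth even $p:\R\to[0,10]$ that vanishes on $[-1,1]$ and equals
$10$ outside $(-2,2)$. For a small universal $\eps_0>0$, let
\[
r=\sqrt{d/\beta},\qquad R=\eps_0r\min\{1,\tau/\sqrt\beta\},\qquad N=\beta R^2=\eps_0^2N_* .
\]
Since $\beta\le c\rho\tau\sqrt d\le c\rho^2d$, we have $1/R\le\rho\sqrt c/\eps_0$. Also
$N\ge\eps_0^2\sqrt d$ is as large as we wish. For a unit vector $v$, define
\[
F_v(w)=\tfrac12|w|^2-P(w),\qquad P=AB,\qquad A(w)=\chi(|w|^2/r^2),\qquad B(w)=R^2p(\ip{v}{w}/R).
\]

\paragraph{Part 2: Regularity and optimizability.} For $0\le i\le3$, the tensors $\nabla^iA$ and
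$\nabla^iB$ have operator norms at most $Cr^{-i}$ and $CR^{2-i}$. As $R\le r$, we get
$\|\nabla^iP\|_\op\le CR^{2-i}$. The matrix $\partial_\ve\nabla^2P$ is the sum of
$B\,\partial_\ve\nabla^2A+(\partial_\ve B)\nabla^2A$ and a bounded number of rank-one matrices of
norm at most $C/R$. Therefore
\[
\|\partial_\ve\nabla^2P\|_\op\le C/R,\qquad
\|\partial_\ve\nabla^2P\|_\Fr\le C/R+C\sqrt d\,R/r^2\le C/R+C\eps_0\tau .
\]
Choosing $\eps_0$ small and then $c$ small makes these at most $\rho$ and $\tau$. Also $L\le C$.

On the support of $P$ we have $|w|\ge r/2$. So $0\le P\le40\eps_0^2|w|^2$ and
$|\nabla P|\le C\eps_0|w|$ everywhere. For small $\eps_0$, it follows that $F_v\ge|w|^2/4$ and
$|\nabla F_v|^2\ge|w|^2/2\ge F_v$. Thus Assumption~\ref{ass:main} holds and $\lambda(F_v)\ge1/2$.

\paragraph{Part 3: Locating the mass.} The Gibbs measure of $F_v$ is
$\mu_\beta\propto e^{\beta P}\pi_0$, where $\pi_0=\cN(0,I/\beta)$. Write $w_\perp$ for the component
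of $w$ orthogonal to $v$. On the set
\[
\{2R\le\ip{v}{w}\le3R,\quad r^2/2\le|w_\perp|^2\le3r^2/2\}
\]
we have $\beta P=10N$. For large $d$, this set has $\pi_0$-measure at least
$\frac12\sqrt{N/2\pi}\,e^{-9N/2}\ge e^{-5N}$. So $\int e^{\beta P}\dd\pi_0\ge e^{5N}$. The function
$P$ vanishes outside the closed set $S_v=\{|\ip{v}{w}|\ge R,\ |w|\le2r\}$. Hence
$\mu_\beta(S_v^c)\le e^{-5N}$.

For point 1, let $f$ be $\ip{v}{w}/R$ clipped to $[-1,1]$. It has mean zero by symmetry, variance at
least $1/2$, and $\int|\nabla f|^2\dd\mu_\beta\le e^{-5N}/R^2$. So
$\beta\,\CPI(\mu_\beta)\ge Ne^{5N}/2$.

For point 2, draw $v$ uniformly from the sphere. For each fixed $w$, the spherical cap bound gives
$\Pr(w\in S_v)\le2e^{-dR^2/(8r^2)}=2e^{-N/8}$. Run the algorithm on $\frac12|w|^2$, so that its
queries and its output are independent of $v$. With probability at least $1-2(q+1)e^{-N/8}$, none of
them lies in $S_v$. On that event, the run on $F_v$ with the same random seed is identical, and its
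output is outside $S_v$. But a correct algorithm outputs a point of $S_v$ with probability at least
$1/2-e^{-5N}\ge1/4$. Hence $q+1\ge e^{N/8}/8$. \qed

\subsection{Proof of Corollary~\ref{cor:glm}}
In this proof, constants may depend on $\delta$. Let $\ell=\sqrt{\log d}$ and
$s_k=\ip{x_k}{\theta}$. For $t\in[0,\sigma]$, define
\[
g_{k,t}(y)=\int_0^y\psi'(s_k+ty')\dd y',\qquad f_{k,t}=\tfrac12(g_{k,t}-\eps_k)^2,\qquad
V_t(z)=\tfrac12|\theta+tz|^2+\sum_kf_{k,t}(\ip{x_k}{z}).
\]
If $w\sim\mu_{\mathrm{post}}$, then $(w-\theta)/\sigma$ has density proportional to $e^{-V_\sigma}$.
So we must show $\alpha(V_\sigma)\ge c$. By standard Gaussian tail and singular value bounds, with
probability at least $1-C/d$,
\begin{equation}\label{eq:event}
cI\preceq\sum_kx_kx_k^\top\preceq CI,\qquad\max_k(|s_k|+|\eps_k|)\le C\ell,\qquad\sum_k\eps_k^2\le2n .
\end{equation}

\paragraph{Part 1: Each feature stays small.} Let $Y_t$ have density proportional to $e^{-V_t}$. We
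claim that with probability at least $1-C/d$,
\begin{equation}\label{eq:onepoint}
\E|\ip{x_k}{Y_t}|\le C\ell\qquad\text{for all }k\le n\text{ and }t\in[0,\sigma],
\end{equation}
where the expectation is over $Y_t$ only. Under \eqref{eq:event} we have
$c|z|^2-Cd\le V_t(z)\le C|z|^2+Cd$. So for a large constant $C_2$, the ball $\mathcal B$ of radius
$C_2\sqrt d$ satisfies $\E[|Y_t|\mathbf 1_{Y_t\notin\mathcal B}]\le1$. It therefore suffices to
treat the law $\pi_t$ of $Y_t$ conditioned on $\mathcal B$.

Define $\pi_t^k$ in the same way, with the $k$-th summand removed from $V_t$. This measure is
independent of $x_k$. Let $\Theta_k(z)=\exp(\ip{x_k}{z}^2/(4C_2^2))$. For each $z\in\mathcal B$, its
expectation over $x_k$ is at most $\sqrt2$. By Markov's Inequality and a union bound, with
probability at least $1-C/d$ we have $\int\Theta_k\dd\pi_t^k\le d^4$ for all $k$ and all
$t\in[0,\sigma]\cap d^{-2}\mathbb Z$.

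Suppose this and \eqref{eq:event} hold. Since $0\le f_{k,t}(y)\le Cy^2+\eps_k^2$, Jensen's
Inequality gives first $\int f_{k,t}(\ip{x_k}{z})\dd\pi_t^k\le C\log d$, and then
$\int e^{-f_{k,t}(\ip{x_k}{z})}\dd\pi_t^k\ge d^{-C}$. Hence $\pi_t\le d^C\pi_t^k$, and
$\int\Theta_k\dd\pi_t\le d^C$ on the grid. From $|\partial_tg_{k,t}(y)|\le Cy^2$ we get
$|\partial_tV_t|\le Cd^{3/2}$ on $\mathcal B$. So $\pi_t$ changes by a bounded factor between grid
points, and the last bound extends to all $t$. Jensen's Inequality now gives \eqref{eq:onepoint}.

\paragraph{Part 2: Applying the continuity argument.} We have
$t|g_{k,t}(y)|\le C(|s_k+ty|+\ell)$. With the decay of $\psi''$ and $\psi'''$, this gives
$|f_{k,t}''|\le C\ell$ and $|f_{k,t}'''|\le C\sigma\ell$. So $V_t$ is a $C\sigma\ell$-ridge sum with
$\|\nabla^2V_t\|_\op\le L:=C\ell$.

The noiseless loss $G_t(z)=\frac12\sum_kg_{k,t}(\ip{x_k}{z})^2$ satisfies
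$c|z|^2\le G_t(z)\le C|z|^2$ and $\ip{\nabla G_t(z)}{z}\ge c|z|^2$. So $\lambda(G_t)\ge2\lambda_0$
for a constant $\lambda_0>0$. A direct computation, together with \eqref{eq:ridge} and
\eqref{eq:onepoint}, gives
\[
\|\nabla^2V_t-\nabla^2G_t\|_\op\le C\sigma\ell,\qquad
\|\nabla^2\bar V_t-\nabla^2G_t\|_\op\le C\sigma\ell^2 .
\]
Let $\tilde V_t$ be $V_t$ minus its first-order Taylor polynomial at $0$. By point 1 of
Lemma~\ref{lem:stable}, both $\tilde V_t$ and $\bar V_t$ have the unique minimizer $0$ and P\L{}
constant at least $3\lambda_0/2$. The coefficients of $V_t-\tilde V_t$ are bounded in $t$, so the
$V_t$ are $\lambda_0/2$-coercive with common constants. Also, $V_0$ is quadratic with Hessian
$\nabla^2G_0\succeq2\lambda_0I$.

Thus Proposition~\ref{prop:path} applies to the path $z\mapsto V_{\sigma t}(z/\sqrt L)$, with
$\lambda=\lambda_0/L$ and $\omega\le C\sigma\ell L^{-3/2}$. Here
$C_0\omega\lambda^{-7/2}\le C\sigma\ell^3\le1/2$. Undoing the scaling gives
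$\alpha(V_\sigma)\ge\lambda_0/2$. \qed

\section{Technical Helper Results}

\begin{lemma}[Concentration of the Hessian]\label{lem:hessian}
Let $V$ be admissible, and let $\pi$ be any measure satisfying an LSI at rate $a\le1$. Then for every
vector field $v\in H^1(\pi)$,
\[
\big|\E_\pi\ip{v}{(\Hs-\E_\pi\Hs)v}\big|\le\frac\omega a\,\|v\|_2\big(\|v\|_2+\|\nabla v\|_2\big).
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be Lipschitz and $g\in H^1(\pi)$. Applying (F2) to $g^2\pi/\|g\|_2^2$ gives
\begin{equation}\label{eq:hardy}
\E[\varphi g^2]\le\|g\|_2^2\,\E\varphi+\frac{2\operatorname{Lip}(\varphi)}a\|g\|_2\|\nabla g\|_2 .
\end{equation}

For a ridge sum, apply \eqref{eq:hardy} with $g=\ip{x_k}{v}$ and
$\varphi=|f_k''(\ip{x_k}{\cdot})-\E f_k''(\ip{x_k}{\cdot})|$. This $\varphi$ is $\tau$-Lipschitz, and
$\E\varphi\le\tau/\sqrt a$ by (F1). Summing over $k$, with Cauchy-Schwarz and
$\sum_kx_kx_k^\top\preceq I$, proves the claim with $\omega=2\tau$.

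In general, apply \eqref{eq:hardy} with $g=|v|$ and the $\rho$-Lipschitz function
$\varphi=\|\Hs-\E\Hs\|_\op$. Since $2\rho\le\omega$, it remains to show $\E\varphi\le\omega/\sqrt a$.
Let $X,X'\sim\pi$ be independent, and put $S=\Hs(X)-\Hs(X')$. Then
\[
\E\varphi\le\E\|S\|_\op\le\rho\,\E|X-X'|\le\rho\sqrt{2d/a}.
\]
For the other bound, let $q$ be a positive odd integer, so that $\E S^q=0$ by symmetry. By convexity,
$\big(\frac{x^q-y^q}{x-y}\big)^2\le\frac{q^2}2(x^{2q-2}+y^{2q-2})$ for real $x,y$. Working in an
eigenbasis of $S$, this gives $\|\partial_jS^q\|_\Fr^2\le q^2\tr(S^{2q-2}(\partial_jS)^2)$ for each of
the $2d$ coordinates. By (F1) for $\pi\otimes\pi$, then \eqref{eq:third}, then H\"older's Inequality,
\[
\E\tr S^{2q}\le\frac{2q^2\tau^2}a\,\E\tr S^{2q-2}\le\frac{2q^2\tau^2}a\,d^{1/q}(\E\tr S^{2q})^{1-1/q}.
\]
So $\E\|S\|_\op\le q\tau d^{1/(2q)}\sqrt{2/a}$. Choosing $q\in[\log d,\log d+2]$ bounds this by
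$5\tau\log(ed)/\sqrt a$.
\end{proof}

\begin{lemma}[Stability of the P\L{} constant]\label{lem:stable}
Let $G_1,G_2\in C^2(\R^d)$. Suppose $G_1$ has a unique minimizer $m_1$, and
$\lambda_1:=\lambda(G_1)>0$.
\begin{enumerate}
\item Suppose $\nabla G_2(m_1)=0$ and $\|\nabla^2G_1-\nabla^2G_2\|_\op\le\eps<\lambda_1$ everywhere.
Then $m_1$ is the unique minimizer of $G_2$, and $|\lambda(G_2)-\lambda_1|\le3\eps$.
\item Suppose both Hessians are $\rho$-Lipschitz in operator norm, $|\nabla G_1-\nabla G_2|\le\delta$
everywhere, and $\sqrt{\rho\delta}\le\lambda_1/10$. Then $G_2$ has a unique minimizer $m_2$, and
\[
\sup_z\|\nabla^2G_2(m_2+z)-\nabla^2G_1(m_1+z)\|_\op\le3\sqrt{\rho\delta},\qquad
|\lambda(G_2)-\lambda_1|\le9\sqrt{\rho\delta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $m_1=0$ and $G_1(0)=G_2(0)=0$.

For point 1, put $x=\eps/\lambda_1$. By \eqref{eq:growth},
$|\nabla G_2-\nabla G_1|\le\eps|w|\le x|\nabla G_1|$ and $|G_2-G_1|\le\frac\eps2|w|^2\le xG_1$. So $0$
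is the unique minimizer of $G_2$, and
\[
\lambda(G_2)\ge\lambda_1\frac{(1-x)^2}{1+x}\ge\lambda_1-3\eps .
\]
If $\lambda(G_2)>\lambda_1$, exchange the two functions to get the reverse bound.

For point 2, let $E=G_2-G_1$. Taylor's formula for $\nabla E$ gives
$t|\nabla^2E\,\ve|\le2\delta+\rho t^2$ for all $t>0$. Hence
$\|\nabla^2E\|_\op\le2\sqrt{2\rho\delta}$. The function $G_2$ grows quadratically, so it has a
minimizer $m_2$. Then $|\nabla G_1(m_2)|\le\delta$, so $|m_2|\le\delta/\lambda_1$ by
\eqref{eq:growth}. The Hessians of $G_2(m_2+\cdot)$ and $G_1$ therefore differ by at most
$2\sqrt{2\rho\delta}+\rho\delta/\lambda_1\le3\sqrt{\rho\delta}$. Now apply point 1.
\end{proof}

\begin{lemma}[The effect of thermal averaging]\label{lem:average}
Let $V$ be admissible with $\alpha(V)\ge a>0$. Put $\xi=Y-\E Y$, and let $W=\E V(\cdot+\xi)$, which
is a translate of $\bar V$.
\begin{enumerate}
\item We have $|\nabla W-\nabla V|\le\tau\sqrt d/(2a)$ everywhere.
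\item Suppose also that $V$ has the unique minimizer $0$ and $\lambda(V)\ge a$. Let
$K=\nabla^2V(0)$, $Z\sim\cN(0,K^{-1})$ and $\hat V=\E V(\cdot+Z)$. Then
$|\nabla W-\nabla\hat V|\le\tau^2\sqrt d/(2a^3)$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $z$ and $\ve$, and let $g=\partial_\ve V(z+\cdot)$. Then $|\nabla g|\le1$, and
$\|\nabla^2g\|_\Fr\le\tau$ by \eqref{eq:third}.

For point 1, (F1) gives $\E|\xi|^2\le d/a$ and $\Var(\nabla g(t\xi))\le t^2\tau^2/a$. As $\xi$ is
centered,
\[
|\E g(\xi)-g(0)|=\Big|\int_0^1\E\ip{\xi}{\nabla g(t\xi)}\dd t\Big|
\le\int_0^1\sqrt{\frac da}\cdot\frac{t\tau}{\sqrt a}\dd t=\frac{\tau\sqrt d}{2a}.
\]

For point 2, let $(P_s)$ be the Ornstein-Uhlenbeck semigroup with generator
$\Delta-\ip{Kw}{\nabla}$. Its invariant law is that of $Z$. Differentiating in $s$ and integrating
by parts under $\mu$,
\[
\E g(Z)-\E g(\xi)=\int_0^\infty\E\ip{\nabla V(Y)-K\xi}{\nabla P_sg(\xi)}\dd s .
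\]
The first vector in the inner product is centered. By \eqref{eq:growth},
$a^2\E|Y|^2\le\E|\nabla V|^2=\E\Delta V\le d$. So by (F1),
\[
\Var(\nabla V(Y)-K\xi)\le a^{-1}\E\|\Hs(Y)-K\|_\Fr^2\le\tau^2d/a^3 .
\]
Also $K\succeq aI$ and $\nabla^2P_sg=e^{-sK}(P_s\nabla^2g)e^{-sK}$. Hence
$\Var(\nabla P_sg(\xi))\le\tau^2e^{-4as}/a$. By Cauchy-Schwarz, the integrand is at most
$\tau^2\sqrt d\,a^{-2}e^{-2as}$ in absolute value. Integrating over $s$ completes the proof.
\end{proof}

\end{document}
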